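# Imitating Independent Noise with Rechargeable Energy-Storage Devices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A battery can perturb smart meter data, but its bounded capacity $C$ prevents it from adding independent noise forever. We ask how well it can imitate independent noise on every window of consecutive time intervals while running indefinitely. One obstacle is evident: the partial sums of independent noise may span more than $C$. If the window length is known, we show that the probability of this event is the optimal total variation error. This holds exactly for Laplace noise when the charging rate is not limited. For every bounded mean-zero distribution, it holds up to an additive term that vanishes as the window grows. We then consider one strategy for all window lengths, which must give every noise pattern spanning at most $h$ exactly its probability under independence. For every mean-zero distribution with a density and bounded support, capacity $(2+o(1))h$ is necessary and sufficient as $h\to\infty$. The resulting privacy guarantees concern one window, not the entire time series.

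## 1. INTRODUCTION

Smart meter records reveal much about a household. Laforet, Buchmann and Böhm [10] perturb them with a battery whose (dis-)charging rates follow a generalized Irwin-Hall (GIH) distribution. A rate that would violate the capacity bounds has its sign reversed. They point out that successive rates cannot be independent. For this reason, they compute the privacy of queries over several intervals numerically.

That impossibility concerns the sequence as a whole. A query such as the consumption during one evening only involves a window of it. This raises a question which, to our knowledge, has not been studied: *how close to independent can the noise be on all windows?*

**Scenario (Part 1).** *A household runs a battery of capacity $C$ indefinitely. An observer evaluates one window of consecutive records. The household does not know its position.*

**Scenario (Part 2, Case 1).** *The household knows the length $m$ of the window.*

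**Scenario (Part 2, Case 2).** *One strategy has to serve all window lengths.*

If the household knew the position, it could draw the noise in advance and bring the battery to a suitable load level. This fails only when the noise does not fit into the battery. In our scenario, windows overlap, and preparing for one window is visible in others.

For Case 1, we show that this costs nothing for Laplace noise, for any $m$ and $C$, provided that the charging rate is not limited (Theorem 2). For bounded mean-zero noise, the additional error tends to zero as $m$ grows (Theorem 3). For symmetric noise, a simple strategy is always within a factor $m$ of the optimum (Theorem 1). Its error for GIH noise on $[-a,a]$ is zero once $C\ge ma$, whereas sign reversal has an error of order at least $a/C$ already for $m=2$.

For Case 2, we require exact agreement with independent noise on all patterns, of any length, that fit into a battery of capacity $h$. For mean-zero noise with a density and bounded support, we prove that the least sufficient capacity is $(2+o(1))h$ (Theorem 4). This covers every GIH distribution.

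## 2. RELATED WORK

### 2.1 Privacy via Energy-Storage Devices

Ács and Castelluccia [1] add distributed Laplace noise to the data itself. Backes and Meiser [4] and Zhao et al. [16] seek differential privacy from a battery. Other work minimizes mutual information [3, 11]. None of these determines how closely a battery can reproduce a prescribed noise process.

Some restriction of the observer is unavoidable. Cumulative readings differ from cumulative consumption by at most $C$. The continual counting bound of Bairaktari, Dahl and Larsen [5] therefore implies that differential privacy of an entire series of $T$ records needs $C=\Omega(\log^{3/2}T)$, for fixed small privacy parameters.

### 2.2 Locally Independent Sequences

The rule behind Theorem 1 is known for bits as the complemented cycling register. It yields de Bruijn sequences with small discrepancy [9]. Álvarez et al. [2] construct binary de Bruijn sequences of order $m$ with discrepancy $m$, which settles the zero-error version of Case 1 for rates $\pm1$. Slepian's process [14] is stationary and has Brownian increments on windows of a fixed length, but it is unbounded. Benjamini, Kozma and Romik [6] study walks with $k$-wise independent increments.

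Theorem 1 thus adapts a known idea. Our main contributions are Theorems 2 to 4. The intuition for Theorem 4 comes from the decomposition of Brownian motion at its extrema by Neveu and Pitman [12].

## 3. FUNDAMENTALS

### 3.1 System Model

We use the lossless battery of [10]. A *strategy* with capacity $C>0$ is a random sequence of load levels $c(0),c(1),\ldots\in[0,C]$ that is independent of the consumption $d$. It may choose $c(0)$ and may use memory. Its rates are $b(t)=c(t)-c(t-1)$, and the meter reports $d(t)+b(t)$.

Let $\mu$ be the noise distribution to be imitated. The GIH distribution with parameters $k$ and $a$ is that of a sum of $k$ independent uniform variables on $[-a/k,a/k]$. Whenever $\mu$ is supported in $[-a,a]$, the strategies we construct respect the rate limit $|b(t)|\le a$.

### 3.2 Requirement

**Definition 1** (Range). *A pattern is a finite sequence of rates. Its range is the difference between its largest and its smallest partial sum, including the empty sum. We write $S_m$ and $R_m$ for the sum and the range of $m$ independent draws from $\mu$.*

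**Definition 2** (Imitation error). *With $\mathrm{TV}$ denoting total variation distance, the error of a strategy is*
$$\mathrm{err}_m=\sup_{t\ge0}\ \mathrm{TV}\big(\mathrm{law}(b(t+1),\ldots,b(t+m)),\ \mu^{m}\big).$$
*$E_m(C)$ is the infimum of $\mathrm{err}_m$ over all strategies with capacity $C$.*

The confusability of two consumption series with respect to a query [10] is one minus the total variation distance between the two query results.

**Lemma 1.**

*(i) $E_m(C)\ge P(R_m>C)$.*

*(ii) If the law of every window is at least $\mu^m$ on the patterns of range at most $h$, then $\mathrm{err}_m\le P(R_m>h)$.*

*(iii) Let $\mathrm{err}_m\le\eta$, and consider a query on $m$ consecutive records. Its confusability is within $2\eta$ of that under independent noise. If it is $(\epsilon,\delta)$-differentially private under independent noise, it is $(\epsilon,\delta+(1+e^\epsilon)\eta)$-differentially private under the strategy.*

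All proofs are in the appendix.

The rule in Lemma 1 of [10] draws a fresh GIH value $z$ in each interval and uses $-z$ if $z$ is infeasible. With a symmetrically distributed load level, a single rate does not reveal this. Two rates do.

**Lemma 2.** *For GIH noise, $C\ge2a$ and any initial load level, the sign-reversal rule has $\mathrm{err}_2\ge\kappa_k\,a/C$, where $\kappa_k>0$ depends only on $k$.*

## 4. ACHIEVING INDEPENDENCE FOR A KNOWN WINDOW LENGTH

### 4.1 Insights from Echoing

The *echo strategy* draws $b(1),\ldots,b(m)$ independently and continues with $b(t+m)=-b(t)$. It chooses $c(0)$ so that $c(0)+c(m)=C$. If the resulting periodic sequence would leave $[0,C]$, it stays idle instead.

**Theorem 1.** *If $\mu$ is symmetric, then*
$$P(R_m>C)\le E_m(C)\le m\,P(|S_m|>C)\le m\,P(R_m>C).$$
*For GIH noise, $E_m(C)\le2m\exp(-3kC^2/(2ma^2))$, and $E_m(C)=0$ if and only if $C\ge ma$.*

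**Example 1.** *Take one day of half-hourly records, so $m=48$, with $k=1$ and $a=0.25$ kWh. The error is below $4\cdot10^{-4}$ at $C=5$ kWh, and it is zero at $C=12$ kWh. In the latter case, the noise in any sum of $j\le48$ consecutive records is GIH with parameters $kj$ and $aj$. The confusability of such a sum therefore has a closed form.*

The restriction to one window matters. An observer who compares records $m$ intervals apart can cancel the echo.

### 4.2 The Exact Optimum for Laplace Noise

The echo strategy discards an entire period if a single level is infeasible. It thereby loses many windows that would fit. For Laplace noise, all of them can be retained.

**Theorem 2.** *Let $\mu$ be a centered Laplace distribution, and let the rates be limited only by the capacity. For every $m\ge1$ and $C>0$,*
$$E_m(C)=P(R_m>C).$$
*A stationary strategy attains this value. Its window law is at least $\mu^m$ on all patterns of range at most $C$.*

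The proof places each pattern as close to its echo position as the battery permits. This breaks some periods into pieces. We reconnect the pieces using the memorylessness of the exponential distribution, and show that the probability of the infeasible patterns pays for the connections.

### 4.3 General Distributions

**Theorem 3.** *Let $\mu$ have bounded support, mean zero and variance $v>0$. Then*
$$\sup_{C>0}\big|E_m(C)-P(R_m>C)\big|\to0\qquad(m\to\infty).$$
*In particular, for every $x>0$,*
$$E_m(x\sqrt{vm})\to8\sum_{j\ge1}(-1)^{j-1}j\,\big(1-\Phi(jx)\big),$$
*where $\Phi$ is the standard normal cdf.*

The series is Feller's formula [8] for the probability that the range of Brownian motion on $[0,1]$ exceeds $x$. For long windows, an error of 1% thus requires a capacity of about $3.02\sqrt{vm}$.

## 5. ACHIEVING INDEPENDENCE FOR ALL WINDOW LENGTHS

In Case 2, we limit the range of the patterns instead of their length.

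**Definition 3** (Faithfulness). *A strategy is $h$-faithful if, for all $t$ and $m$, the law of $(b(t+1),\ldots,b(t+m))$ equals $\mu^m$ on the patterns of range at most $h$. $C^*(h)$ is the infimum of the capacities of such strategies.*

By Lemma 1, an $h$-faithful strategy has $\mathrm{err}_m\le P(R_m>h)$ for every $m$. It does at least as well as any battery of capacity $h$ that is told both the length and the position of the window.

**Theorem 4.** *Let $\mu$ have a density, bounded support and mean zero. Then*
$$\lim_{h\to\infty}C^*(h)/h=2.$$

The following heuristic explains the constant. Cut a Brownian path into alternating ascents and descents, ignoring reversals smaller than $h$. Each has height $h$ plus an exponential variable with mean $h$ [12]. Patterns of range $h$ reveal how often the path turns and how much it climbs. They therefore determine the mean height $2h$, and the battery must be at least this large. However, they do not determine the distribution of the heights, so a battery can make almost all of them close to $2h$.

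A walk in discrete time overshoots levels, which makes this picture only approximately correct. The main work in the proof is to remove the resulting error exactly.

## 6. CHARGING STRATEGY

The construction for Theorem 4 needs a large $h$. For symmetric noise, Algorithm 1 works for every $h$, with the constant 3 in place of 2. A *block* is a sequence of independent draws from $\mu$, stopped when its range first exceeds $h$.

**Algorithm 1** Block Echo

1. Draw $B_1$ from the block distribution weighted by length.
2. Draw an independent block $B_2$.
3. Form the cycle $B_1,B_2,-B_1,-B_2$, with its lowest load level at $0$.
4. Start at a uniformly chosen step of $B_1$ and repeat the cycle.

**Lemma 3.** *Let $\mu$ be symmetric, supported in $[-a,a]$ and not concentrated at $0$. Algorithm 1 is $h$-faithful and needs capacity at most $3(h+a)$.*

## 7. CONCLUSIONS

For a known window length, the best imitation error is the probability that independent noise does not fit into the battery. We have proved this exactly for Laplace noise without a rate limit, and asymptotically for bounded mean-zero noise. For boundedly supported mean-zero densities, reproducing all patterns of range $h$ takes asymptotically twice the capacity that a single such pattern can need.

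Two questions remain open. We do not know whether the equality in Theorem 2 holds for every symmetric distribution. We also do not know whether a factor below 2 suffices if one only demands $\mathrm{err}_m\le P(R_m>h)$ for all $m$, instead of faithfulness.

## 8. REFERENCES

[1] G. Ács and C. Castelluccia. I Have a DREAM! (DiffeRentially privatE smArt Metering). In *Information Hiding*, 2011.

[2] N. Álvarez, V. Becher, M. Mereb, I. Pajor, and C. M. Soto. De Bruijn sequences with minimum discrepancy. arXiv preprint, 2024.

[3] M. Arrieta and I. Esnaola. Smart meter privacy via the trapdoor channel. arXiv:1708.04429, 2017.

[4] M. Backes and S. Meiser. Differentially private smart metering with battery recharging. In *Data Privacy Management and Autonomous Spontaneous Security*, 2014.

[5] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

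[6] I. Benjamini, G. Kozma, and D. Romik. Random walks with k-wise independent increments. *Electronic Communications in Probability*, 11, 2006.

[7] P. Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

[8] W. Feller. The asymptotic distribution of the range of sums of independent random variables. *Annals of Mathematical Statistics*, 22, 1951.

[9] D. Gabric and J. Sawada. Investigating the discrepancy property of de Bruijn sequences. *Discrete Mathematics*, 345, 2022.

[10] F. Laforet, E. Buchmann, and K. Böhm. Towards provable privacy guarantees using rechargeable energy-storage devices. In *e-Energy*, 2016.

[11] S. Li, A. Khisti, and A. Mahajan. Information-theoretic privacy for smart metering systems with a rechargeable battery. arXiv:1510.07170, 2015.

[12] J. Neveu and J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. In *Séminaire de Probabilités XXIII*, 1989.

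[13] Yu. V. Prokhorov. A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83, 1952.

[14] D. Slepian. First passage time for a particular Gaussian process. *Annals of Mathematical Statistics*, 32, 1961.

[15] H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

[16] J. Zhao, T. Jung, Y. Wang, and X. Li. Achieving differential privacy of data disclosure in the smart grid. In *INFOCOM*, 2014.

## APPENDIX

## A. PROOF OF LEMMA 1

Let $\nu$ be the law of a window. Its distance from $\mu^m$ is the mass of the positive part of $\mu^m-\nu$. Since $\nu$ vanishes on patterns of range above $C$, we obtain (i). Under the assumption of (ii), the positive part is concentrated on patterns of range above $h$.

Adding the consumption and applying a query cannot increase total variation distance. The triangle inequality gives the first claim of (iii). For the second, replace each of the two probabilities in the privacy inequality by its counterpart under the strategy. Each changes by at most $\eta$. □

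## B. PROOF OF LEMMA 2

Let $z_t$ be the value drawn in interval $t$. Consider the event that $b(t+1)$ has the same sign as $b(t)$ and no larger absolute value. Under independent noise it has probability $1/4$. Under the rule, the same event with $z_{t+1}$ in place of $b(t+1)$ also has probability $1/4$.

A value of the opposite sign with $|z_{t+1}|\le|b(t)|$ is always feasible. The event therefore has probability $1/4-P(F_t)$, where $F_t$ means that $|z_{t+1}|\le|b(t)|$ and $z_{t+1}$ is reversed. Hence $\mathrm{err}_2\ge\sup_tP(F_t)$.

Let $v=a^2/(3k)$ be the variance. The expected increment of $(c(t)-C/2)^2$ is $v$ when $c(t)$ is farther than $a$ from both bounds, and at least $v-aC$ otherwise. This quantity is bounded. Thus the long-run average probability of being within $a$ of a bound is at least $v/(aC)$.

Put $p=\mu([0.6a,0.7a])$, which depends only on $k$. By symmetry and unimodality, every interval of length $0.1a$ in $[-0.7a,0.7a]$ has mass at least $p$. From any level in $[0,a]$, the following sequence therefore has probability at least $p^3$:

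1. The level moves into $[0.6a,0.7a]$.
2. The next draw lies in $[-0.6a,-0.5a]$.
3. The draw after that lies in $[-0.4a,-0.3a]$.

It produces an event $F_t$. The bound $C$ is treated symmetrically, so $\kappa_k=p^3/(3k)$ works. □

## C. PROOF OF THEOREM 1

Without the idle option, each window is a cyclic shift of the first one with some signs reversed. By symmetry it has law $\mu^m$. Induction on $t$ gives
$$c(t)=\frac C2-\frac12\sum_{i=1}^m b(t+i),\qquad c(t+m)=C-c(t).$$
Only $c(0),\ldots,c(m-1)$ need to be checked for feasibility. Each is infeasible with probability $P(|S_m|>C)$. A union bound and Lemma 1(i) give the displayed inequalities.

For GIH noise, $\sinh(x)/x\le e^{x^2/6}$ yields $\mathbb E e^{\theta S_m}\le\exp(\theta^2ma^2/(6k))$. The Chernoff bound gives the exponential estimate. Finally, $P(R_m>C)=0$ if and only if $C\ge ma$. □

## D. PROOF OF THEOREM 2

We scale $\mu$ to have density $f(x)=e^{-|x|}/2$. Then
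$$\mu((x,\infty))=f(x)\quad\text{for }x\ge0.\tag{1}$$

In this proof, a window is a vector of levels $(c_0,\ldots,c_m)\in[0,C]^{m+1}$. For a measure $\nu$ on windows, $\mathrm{pre}\,\nu$ and $\mathrm{suf}\,\nu$ are its projections onto the first and the last $m$ coordinates. Its *excess* is $\partial\nu=\mathrm{suf}\,\nu-\mathrm{pre}\,\nu$.

If $\nu$ is finite and nonzero and $\partial\nu=0$, then $\nu/|\nu|$ is the window law of a stationary strategy. Indeed, draw the first window from it, and draw each further level from the conditional law of the last coordinate given the preceding $m$.

**Step 1: Placing the patterns.** For a pattern of range at most $C$, choose the feasible starting level that brings $c_0+c_m$ closest to $C$. The resulting window has exactly one of three types:

- *centered:* $c_0+c_m=C$;
- *bottom:* $\min_i c_i=0$ and $c_0+c_m>C$;
- *top:* $\max_i c_i=C$ and $c_0+c_m<C$.

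Conversely, a window of one of these types is the placement of its own pattern. Let $\nu_0$ be the image of $\mu^m$, restricted to range at most $C$, under this placement.

**Step 2: The excess of $\nu_0$.** The map $(c_0,\ldots,c_m)\mapsto(c_1,\ldots,c_m,C-c_1)$ permutes the centered windows. It moves the first rate to the end and reverses its sign, so it preserves $\nu_0$. Centered windows thus contribute no excess.

In a bottom window, both $c_0$ and $c_m$ are positive. Its prefix and its suffix therefore both have minimum $0$. Let $\Lambda$ be the law of the levels $s=(s_1,\ldots,s_m)$ of $m-1$ independent steps, translated to have minimum $0$ and restricted to $[0,C]^m$. The bottom windows with suffix $s$ are
$$(s_1+z,\ s)\quad\text{with}\quad C-s_1-s_m<z\le C-s_1.$$
Those with prefix $s$ are
$$(s,\ s_m+z)\quad\text{with}\quad C-s_1-s_m<z\le C-s_m.$$
In both cases $z$ is weighted by $\mu$. By (1), their excess is
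$$\big(f(C-s_m)-f(C-s_1)\big)\,\Lambda(ds).\tag{2}$$

For $i\ne j$, let $\rho_{i,j}$ be the measure on windows with $c_i=0$ and $c_j=C$ that has Lebesgue density $\prod_{t=1}^mf(c_t-c_{t-1})$ in the other coordinates. Splitting $\Lambda$ by the almost surely unique position of the minimum turns (2) into
$$\sum_{i=0}^{m-1}\mathrm{pre}\,\rho_{i,m}-\sum_{i=1}^{m}\mathrm{suf}\,\rho_{i,0}.$$
Top windows contribute the mirror image under $c\mapsto C-c$. Regrouping gives
$$\partial\nu_0=\sum_{i=0}^{m-1}\big(\mathrm{pre}\,\rho_{i,m}-\mathrm{suf}\,\rho_{0,m-i}\big)+\sum_{i=0}^{m-1}\big(\mathrm{pre}\,\rho_{m,i}-\mathrm{suf}\,\rho_{m-i,0}\big).\tag{3}$$

**Step 3: Connecting the pieces.** Extend a window weighted by $\rho_{i,m}$ with the levels
$$c_{m+u}=C-c_{i-u},\qquad u=1,\ldots,i.$$
They lie in $[0,C]$, and the new rates are the first $i$ rates in reverse order. The last window $(c_i,\ldots,c_{m+i})$ is therefore weighted by $\rho_{0,m-i}$.

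Add the measures of all $i+1$ windows of the extended path. The excess telescopes to $\mathrm{suf}\,\rho_{0,m-i}-\mathrm{pre}\,\rho_{i,m}$. Let $\nu_1$ be the sum of these measures over $0\le i<m$, together with their mirror images. By (3), $\partial(\nu_0+\nu_1)=0$.

**Step 4: The cost.** Define
$$p_i=P(S_1,\ldots,S_i\in[0,C]),\qquad q_l=P(S_1,\ldots,S_{l-1}\in[0,C],\ S_l>C).$$
Symmetry and (1) give $|\rho_{i,m}|=p_iq_{m-i}$.

Now consider the event that the range of an independent walk first exceeds $C$ at step $i+l$, by an upward step, with the minimum so far at time $i$. Splitting the walk at time $i$ shows that it has probability $p_iq_l$. These events and their mirror images are almost surely disjoint. Since $p_i$ is nonincreasing,
$$P(R_m>C)=2\sum_{l=1}^m q_l\sum_{i=0}^{m-l}p_i\ \ge\ 2\sum_{l=1}^m(m-l+1)\,p_{m-l}\,q_l=|\nu_1|.$$

Hence $|\nu_0+\nu_1|\le1$, and the normalized measure is at least $\nu_0$. Lemma 1(i) and (ii) finish the proof. □

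## E. PROOF OF THEOREM 3

We scale so that $v=1$. Let $\mu$ be supported in $[-a,a]$, and let $R$ be the range of Brownian motion on $[0,1]$. Donsker's theorem [7] gives $P(R_m>y\sqrt m)\to P(R>y)$. The limit is continuous and decreases from $1$ to $0$. Both $E_m(C)$ and $P(R_m>C)$ are monotone in $C$, so pointwise convergence to this limit implies uniform convergence. By Lemma 1(i), it suffices to show
$$\limsup_m E_m(y\sqrt m)\le P(R>y)\quad\text{for each }y>0.$$

Fix $0<x<y$ and an integer $B\ge2$. Divide time into segments of length $L=\lceil m/B\rceil$. Let $c'$ be the strategy of Theorem 2 for Laplace noise of variance $1$, window length $(B+1)L$ and capacity $x\sqrt m$.

The rescaled Laplace walk and the rescaled $\mu$-walk both converge weakly to Brownian motion. By Strassen's coupling characterization of the Prokhorov metric [7], there are numbers $\eta_m\to0$ and couplings of $L$ steps of the two walks with the following property: except with probability $\eta_m$, all partial sums agree within $\eta_m\sqrt m$.

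We build $c$ from $c'$, starting with $c(0)=c'(0)$.

1. For each segment independently, draw rates from the conditional law of the $\mu$-steps given the rates of $c'$. We use a version of this law that is supported in $[-a,a]^L$.
2. If the partial sums within the segment differ by more than $\eta_m\sqrt m$, use instead the constant rate with the same total as $c'$.
3. Override every $B^2$-th segment, with an independent uniform phase. There, use the constant rate that makes $c=c'$ at the end of the segment.

All levels stay within $B^2\eta_m\sqrt m$ of $[0,x\sqrt m]$. For large $m$, a translate of $c$ thus has capacity $y\sqrt m$. The constant rates are $O(\sqrt m/L)$, so they are eventually at most $a$.

A window of length $m$ lies in $B+1$ consecutive segments. Its error has three sources: the error of $c'$ on these segments, a replacement in item 2 when the input is independent Laplace noise, and an override. The second has probability at most $(B+1)\eta_m$, and the third at most $(B+1)/B^2$. Theorem 2 and Donsker's theorem give
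$$\limsup_m E_m(y\sqrt m)\le P\big(R\sqrt{1+1/B}>x\big)+\frac{B+1}{B^2}.$$
Let $B\to\infty$ and $x\uparrow y$. □

## F. PROOF OF THEOREM 4

Let $\mu$ have density $f$ and support in $[-a,a]$. Fix an integer $n\ge3$. Divide the real line into cells $I_j=[j\ell,(j+1)\ell)$ with $\ell>a$, so that no step skips a cell. Throughout, $o(1)$ refers to $\ell\to\infty$ with $n$ and $\mu$ fixed. It is uniform in all other variables.

We use two standard results.

- Normalized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation [13]. Hence $\sup_{|u|\le a}\mathrm{TV}(S_r,S_r+u)\to0$ as $r\to\infty$.
- *Palm inversion* [15]: Take a stationary sequence of pieces with finite mean length. Weight its law by the length of piece $0$, and put the time origin uniformly in that piece. The result is stationary in time. The rate at which pieces of a given kind occur is their original probability divided by the mean length.

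### Step 1: Crossings and links

A *crossing* is a finite path that visits $n+1$ cells, while no proper subpath does. It runs from some $I_j$ to $I_{j+n}$ (direction $+$) or from $I_{j+n}$ to $I_j$ (direction $-$), and its other points lie in the cells between them. We call $j$ its *position*.

Crossings within a path may overlap, but they are never nested. They are therefore ordered in time. A *link* $e$ is the path from the start of one crossing $e^-$ to the end of the next crossing $e^+$.

After an upward crossing at position $j$, the next crossing ends when the path enters $I_{j+n+1}$ or $I_j$. In the first case, it is upward with position $j+1$, and we call the link a *pass*. In the second case, it is downward with position $j$, and we call the link a *turn*. Downward crossings are treated symmetrically.

Give paths the weight $\prod_tf(c_t-c_{t-1})\prod_tdc_t$, and identify paths that differ by a multiple of $\ell$. Let $\pi$ and $\lambda$ be the resulting measures on crossings and on links. Exit times from bounded intervals have exponential tails, so both measures are finite and have finite mean length. A link is obtained by continuing $e^-$ forward, or $e^+$ backward, until an almost surely finite exit time. Hence both $e^-$ and $e^+$ have law $\pi$ under $\lambda$. Let $\pi_\pm$ be the restrictions of $\pi$ to the two directions. We need three facts.

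**(a)** *$\pi_+$ and $\pi_-$ have the same positive mass.*

Positivity holds because $\mu$ charges both half-lines. Start an independent walk uniformly in $I_0$. The expected numbers of upward and downward crossings up to time $T$ are $T|\pi_\pm|/\ell+O(1)$. With each new crossing, the quantity "position plus half the direction" changes by the direction of that crossing. The difference of the two counts is therefore $S_T/\ell+O(n)$. Now use $\mathbb ES_T=0$.

We rescale $\pi$ and $\lambda$ by a common factor so that $|\pi_+|=|\pi_-|=1$.

**(b)** *Given $e^-$, the probability of a turn is $1/n+o(1)$. The same holds given $e^+$.*

The continuation is a mean-zero walk. Up to errors of at most $2a$, it must travel $\ell$ in one direction for a pass, or $(n-1)\ell$ in the other for a turn. Optional stopping gives the claim.

**(c)** *Given that $e$ is a turn and that $e^+=y$ has direction $d$, the law of $e^-$ is within $o(1)$ of $\pi_{-d}$ in total variation.*

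Say that $y$ runs from $I_0$ to $I_n$. The backward walk starts in $[\ell-a,\ell)$ and stops on entering $I_{-1}$ or $I_n$. In the latter case, $e^-$ is the reversal of its part from the last visit to $I_0$ onward.

Consider two choices of $y$. By the first standard result, for large fixed $r$ we can couple the backward walks to coincide from step $r$ on, except with arbitrarily small probability. For $\ell>(r+1)a$, neither has stopped by then. By optional stopping, the common continuation visits $I_0$ before $I_n$, except with probability $O(ra/\ell)$. When it does, either both links are passes or both are turns with the same $e^-$.

Turns have probability bounded away from zero. The conditional laws of $e^-$ are thus within $o(1)$ of each other, and hence of their average over $y$. By (b), this average is within $o(1)$ of $\pi_{-d}$.

### Step 2: The lower bound

Take an $h$-faithful strategy and put $\ell=h/(n+2)$, with $h$ large. Its rates lie in $[-a,a]$ almost surely. Shift all its levels by one independent uniform value from $[0,\ell)$.

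Every link has range at most $h$. The expected numbers of passes and turns up to time $T$ are therefore those of the independent walk. By (b), their ratio tends to $n-1+o(1)>n-2$ as $T\to\infty$.

If $n-1$ consecutive passes never occurred, this limit would be at most $n-2$. So they occur with positive probability. Such a run visits $2n$ cells, which gives
$$C\ge(2n-2)\ell=\frac{2n-2}{n+2}\,h.\tag{4}$$

### Step 3: An almost balanced placement

We now place the links so that all crossings have positions in $\{0,\ldots,n\}$. The position of a link is the smaller of the positions of its two crossings.

For a bounded function $\gamma(e,j)$, give the link $e$ at position $j$ the weight $\gamma(e,j)\lambda(de)$. Let $D\gamma(x,j)$ be the weight of the placed links that end with crossing $x$ at position $j$, minus the weight of those that begin with it, expressed as a density with respect to $\pi$. We seek $\gamma$ with
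$$\gamma\ge0,\qquad\sum_j\gamma(e,j)=1,\qquad D\gamma=0.\tag{5}$$

Choose random integers $0\le U\le V\le n$ such that all pairs have positive probability and $\mathbb E(V-U)=n-1$. This is possible because $0<n-1<n$. Define
$$\gamma_0(e,j)=\begin{cases}P(U\le j<V)/(n-1)&\text{for passes,}\\P(V=j)&\text{for turns from }+\text{ to }-,\\P(U=j)&\text{for turns from }-\text{ to }+.\end{cases}$$
This sums to $1$ over $j$. On all admissible positions, it is bounded below independently of $\ell$.

If the probabilities in (b) were exactly $1/n$, the weights would be $1/n$ times those of a random cycle from $U$ up to $V$ and back. They would then be balanced. Thus (b) gives $\|D\gamma_0\|_\infty=o(1)$.

### Step 4: Removing the error

Since both marginals of $\lambda$ are $\pi$, we have $\sum_jD\gamma_0(x,j)=0$. Hence
$$\phi(x,j)=\sum_{i\le j}D\gamma_0(x,i)$$
is supported on $0\le j\le n-1$, and $\|\phi\|_\infty=o(1)$.

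Call $\sum_j\int\phi(x,j)\,\pi(dx)$ the *total* of $\phi$. Summation by parts shows that it equals
$$-\sum_jj\int D\gamma_0(x,j)\,\pi(dx)=\lambda(\text{downward passes})-\lambda(\text{upward passes}).$$
By (a), both terms equal $1-\lambda(\text{turns from }+\text{ to }-)$. So the total is zero.

**Claim.** *For large $\ell$, every bounded $\psi$ on positions $0,\ldots,n-1$ with total zero equals $DG$ for some $G$. This $G$ uses only links whose two crossings have these positions, and $\|G\|_\infty\le K\|\psi\|_\infty$ with $K$ depending only on $n$.*

To prove this, first set
$$G_1(e,j)=-\frac{\psi(e^-,j)}{P(\text{turn}\mid e^-)}$$
on turns, and $G_1=0$ on passes. Put $\bar\psi(d,j)=\int\psi(x,j)\,\pi_d(dx)$. For $x$ of direction $d$, facts (b) and (c) give
$$DG_1(x,j)=\psi(x,j)-\bar\psi(-d,j)+o(1)\|\psi\|_\infty.$$

Next, consider the graph on the $2n$ pairs $(d,j)$ with $0\le j\le n-1$, whose arcs are the possible passes and turns. It is connected, and the numbers $\bar\psi(-d,j)$ sum to zero. A signed flow on a spanning tree therefore has these numbers as its net inflows. Its values are at most $2n\|\psi\|_\infty$ in absolute value.

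Let $G_2(e,j)$ be the flow on the arc corresponding to $(e,j)$, divided by $1/n$ for turns and by $1-1/n$ for passes. By (b),
$$DG_2(x,j)=\bar\psi(-d,j)+o(1)\|\psi\|_\infty.$$

For large $\ell$, the residual $\psi-D(G_1+G_2)$ has norm at most $\|\psi\|_\infty/2$. Its total is zero, because every function of the form $DG$ has total zero. Repeating the construction on the residual gives a uniformly convergent geometric series. This proves the claim.

Apply the claim to $\phi$, and put
$$\gamma(e,j)=\gamma_0(e,j)-G(e,j)+G(e,j-1).$$
Only admissible positions occur, and the sum over $j$ is still $1$. Moreover,
$$D\gamma(x,j)=D\gamma_0(x,j)-\phi(x,j)+\phi(x,j-1)=0.$$
Since $\|G\|_\infty=o(1)$, we have $\gamma\ge0$ for large $\ell$. This establishes (5).

### Step 5: The strategy

By (5), the normalized measure on placed links is the marginal of a stationary Markov chain $(e_i)_{i\in\mathbb Z}$ with $e_i^+=e_{i+1}^-$, including positions. Glue successive links along their common crossing. Apply Palm inversion, with pieces cut at the ends of the crossings. This gives a stationary path in $I_0\cup\cdots\cup I_{2n}$, hence a strategy with capacity $(2n+1)\ell$. Because $\sum_j\gamma(e,j)=1$, its links and crossings occur at rates proportional to $\lambda$ and $\pi$, with a common factor.

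A window that contains no crossing lies in exactly one more link than crossings. To see this, let crossing $i$ occupy the times $[s_i,t_i]$, and let the window be $[u,w]$. Put
$$i_1=\max\{i:s_i\le u\},\qquad i_0=\min\{i:t_i\ge w\}.$$
The window lies in the crossings $i_0,\ldots,i_1$, and in the links beginning with crossings $i_0-1,\ldots,i_1$. We have $i_0\le i_1+1$, since otherwise the window would contain crossing $i_1+1$. The two counts thus differ by one.

Let $A$ be a measurable set of patterns of length $m$ and range at most $(n-1)\ell$. Let $N_A$ count the occurrences of such patterns in a finite path. Every crossing has range above $(n-1)\ell$, so the preceding count applies. Taking expectations and using stationarity,
$$P\big((b(t+1),\ldots,b(t+m))\in A\big)=\alpha\left(\int N_A\,d\lambda-\int N_A\,d\pi\right),$$
where $\alpha$ does not depend on $t$, $m$ or $A$.

The same argument applies to the two-sided independent walk whose level at time $0$ is uniform in $I_0$. This walk is stationary modulo $\ell$, and its rates of links and crossings are also proportional to $\lambda$ and $\pi$. Taking $m=1$ and $A=[-a,a]$ shows that the two constants $\alpha$ agree.

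The strategy is therefore $(n-1)\ell$-faithful. With $\ell=h/(n-1)$, we obtain for all large $h$
$$C^*(h)\le\frac{2n+1}{n-1}\,h.\tag{6}$$
Since $n$ is arbitrary, (4) and (6) prove the theorem. □

## G. PROOF OF LEMMA 3

Each block has range at most $h+a$, and the four blocks form a closed cycle. Any two points of the cycle lie in three consecutive blocks. This gives the capacity bound.

With two unweighted independent blocks, the sequence $B_1,B_2,-B_1,-B_2,\ldots$ is stationary, because $(B_2,-B_1)$ has the same law as $(B_1,B_2)$. Algorithm 1 is its Palm inversion.

Let $A$ be a measurable set of patterns of length $m$ and range at most $h$. An occurrence of such a pattern contains no complete block, so it lies within two consecutive blocks. Let $N$ count the occurrences in $B_1B_2$ that start in $B_1$. Under Algorithm 1, a window belongs to $A$ with probability $\mathbb EN/\mathbb E|B_1|$, where $|B_1|$ is the length and the expectations refer to unweighted blocks.

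An independent sequence splits into independent blocks. By the law of large numbers, this ratio is also the long-run frequency of $A$ in that sequence, which is $\mu^m(A)$. □
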